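\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{corollary}{\textit{Corollary}}
\newtheorem{algorithm}{\textit{Algorithm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Greedy Recovery of a Fixed Sparse Signal from $O(s\log N)$ Random Fourier Samples at Any Dynamic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments suggest that a greedy algorithm needs only about $2s\ln N$ random Fourier samples to recover an $s$-sparse signal of length $N$, whatever its amplitudes. We prove this law for a new greedy algorithm, Sequential Orthogonal Pursuit (SOP), and any signal that is fixed before the samples are drawn. Without noise, $O(s\log N)$ samples suffice for every $s$. With Gaussian noise of variance $\sigma^2$ and smallest amplitude $x_{\min}$, put $n=s+\sigma^2/x_{\min}^2$. Then $O(n\log(Nn))$ samples give the exact support, and $(2+\varepsilon)n\ln N$ samples suffice when $n=N^{o(1)}$. With high probability SOP selects no wrong atom, although it is told neither the sparsity, the noise level nor the dynamic range. For an arbitrary signal and a given bound on its tail, SOP yields the $\ell_\infty/\ell_2$ sparse Fourier guarantee from $O(k\log N)$ samples in every dimension, which removes a factor $\log k$ from the bound of Nakos, Song and Wang. For the Walsh system, no decoder can improve the order $s\log N$, or the constant $2$ when noise dominates.
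\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} recovery asks for a vector $x\in\C^N$ with few significant entries, given $m\ll N$ linear measurements
\begin{equation}
y_i=a_i^Tx+e_i,\qquad i=1,\dots,m. \label{model}
\end{equation}
Throughout, $N\ge2$, the vector $x$ is fixed, and the pairs $(a_i,e_i)$ are independent copies of a pair $(a,e)$ whose coordinates satisfy
\begin{equation}
\begin{aligned}
&\E\,\bar a_ja_{j'}=\one\{j=j'\},\qquad |a_j|\le K,\\
&\E\,\bar a_je=0,\qquad \E|e|^2=\sigma^2.
\end{aligned}\label{bos}
\end{equation}
Bernoulli rows have $K=1$. So do uniformly sampled rows of the Fourier matrix of any finite abelian group, which includes Fourier transforms in every dimension and the Walsh transform.

There are two main approaches. The first is $L_1$ minimization, which recovers a fixed noiseless $s$-sparse signal from $O(K^2s\log N)$ samples \cite{crt,cp}. For signals that are not exactly sparse, the bounds of \cite{cp} involve the $\ell_1$ norm of the tail. Recent work treats random supports and the Gaussian phase transition when $m$ is proportional to $N$ \cite{chen,proj}.

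The second approach is greedy. With Gaussian rows, Orthogonal Matching Pursuit (OMP) needs $O(s\log N)$ samples \cite{tg}, and asymptotically $2s\ln N$ suffice \cite{fr}. These proofs use independence of the columns, which Fourier matrices lack. In the Fourier case Kunis and Rauhut \cite{kr} could treat the first step of OMP at this sample size. The standard complete guarantees for CoSaMP and OMP \cite{cosamp,tz} use the Restricted Isometry Property (RIP), for which see \cite{hr,bik}. This route cannot reach $s\log N$, because Walsh matrices need order $s\log s\log(N/s)$ rows for RIP in a wide range of $s$ \cite{bllmr}.

The same gap appears in work on sparse Fourier transforms. Indyk and Kapralov \cite{ik} obtain the $\ell_\infty/\ell_2$ guarantee from $O(k\log N)$ structured samples, with a constant at least exponential in the dimension. The best dimension-free bound known to us is $O(k\log k\log N)$, due to Nakos, Song and Wang \cite{nsw}.

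Zhang, Li and Meng \cite{zlm} sought a greedy algorithm that only adds atoms, chooses the size of each batch itself, and keeps its support correct without knowing the sparsity. Their support guarantee for the algorithm AMOP restricts the dynamic range of the signal. Their experiments suggest much more. About $2s\log N$ samples were enough for Gaussian, Bernoulli and Fourier matrices, and with Gaussian matrices the count hardly changed with the amplitude profile.

This paper gives an algorithm for which these properties can be proved. The order $s\log N$ holds for every $s$, and the constant $2$ is attained when $s=N^{o(1)}$. The algorithm also gives the $\ell_\infty/\ell_2$ guarantee from $O(k\log N)$ samples in every dimension, given a bound on the tail. All guarantees are for a fixed signal. We make no claim about OMP or AMOP themselves.

Several ingredients are borrowed. Fresh samples in each round appear in the golfing scheme \cite{gross,cp} and in online OMP \cite{sba}. Weighted accumulation of successive statistics appears in \cite{jb}. Our trimmed fit follows \cite{bjk}, and our test uses an inequality of Delyon \cite{delyon}. The new point is a division of the samples under which each atom costs the same number of fresh samples, regardless of its amplitude.

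Section II describes the algorithm and Section III proves the main theorem. Section IV bounds the running time. Section V gives the consequences and lower bounds, and Section VI concludes.

\section{Description of the Algorithm}

\subsection{Motivation}
A greedy residual depends on the samples used to form it. Correlating it with fresh samples removes this dependence, but fresh samples for every amplitude scale seem to cost a factor equal to the number of scales. Two observations avoid this cost.

First, the coefficients can be fitted on one block of samples that is reused throughout. As long as the selected atoms stay in a fixed set $S$, this block only has to be well conditioned on $S$.

Second, selection needs few samples when few atoms are active. If the residual has energy $d$, one fresh sample estimates every unselected coefficient with variance about $d$ (take $K=1$). Let $V$ be the sum of $1/d$ over the samples read so far. Atom $j$ can be told from the zero coordinates once $V\approx2\ln N/|x_j|^2$. Until then it contributes $|x_j|^2$ to $d$. Without noise, the number of samples is therefore
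\[
\int d\;\mathrm dV\approx\sum_{j\in\supp x}|x_j|^2\,\frac{2\ln N}{|x_j|^2}=2s\ln N .
\]
The remaining difficulty is that Fourier residuals can be very heavy tailed, as a Dirac comb shows.

\subsection{SOP Algorithm}
The algorithm takes a tolerance $\eta$, a failure probability $\delta\in(0,1/2]$ and an optional noise floor $\nu_0\ge0$. Put
\[
\begin{aligned}
\ell&=\ln(m/\delta),& L&=\ln N+\eta^{-14}\ell,\\
m_0&=\lceil\eta m\rceil,& q&=\lceil\eta^{-5}\ell\rceil .
\end{aligned}
\]
The first $m_0$ samples form the \emph{fitting block}. Let $\Phi$ have the rows $a_i^T/\sqrt{m_0}$ and let $y^\circ$ have the entries $y_i/\sqrt{m_0}$, for $i\le m_0$. Let $r(z)$ be the vector $y^\circ-\Phi z$ with its $q$ entries of largest modulus set to zero, and define
\[
d(z)=(1+\eta)\|r(z)\|^2+\nu_0^2 .
\]
Unmarked norms are Euclidean or spectral. The other $m-m_0$ samples are read in order.

\begin{algorithm}[Sequential Orthogonal Pursuit]\mbox{}
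\begin{enumerate}
\item Set $\Omega=\emptyset$, $z=0$, $V_0=0$ and the stage number $t=1$.

\item If $\nu_0=0$, replace $z$ by a minimizer of $\|y^\circ-\Phi z\|$ supported on $\Omega$. In every case, while
$\|\Phi_\Omega^*r(z)\|>\eta\sqrt{d(z)}$,
add $\Phi_\Omega^*r(z)$ to $z_\Omega$. Then put $d_t=d(z)$.

\item Put $b_t=\lfloor\eta d_tV_{t-1}\rfloor+1$. If $d_t=0$, or fewer than $b_t$ unread samples remain, output $\Omega$ and $z$ and stop.

\item Read $b_t$ samples and store $w_i=(y_i-a_i^Tz)/d_t$ for each. Put $V_t=V_{t-1}+b_t/d_t$.

\item Let $t_0$ be the first stage with $V_{t_0}>\eta V_t$, and put $U_t=V_t-V_{t_0-1}$. Let $\lambda_t$ be the smallest integer power of $1+\eta$ for which
\[
H_t:=\lambda_t^2U_t/K^2\ge2L .
\]

\item For the samples of stages $t_0,\dots,t$, put $\zeta_i=\lambda_tw_i/K$. Summing over those with $|\zeta_i|\le6$, compute $u_j=K^{-1}\sum_i\bar a_{ij}\zeta_i$. Add to $\Omega$ every $j\notin\Omega$ with
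\[
|u_j|>\tfrac16\sum_i|\zeta_i|^2+\left(\tfrac56+2\eta\right)H_t .
\]

\item Increase $t$ by one and go to step 2.
\end{enumerate}
\end{algorithm}

The definitions give $V_t\ge(1+\eta)V_{t-1}$ and $(1-\eta)V_t\le U_t\le V_t$. Consequently
\begin{equation}
2K^2L\le\lambda_t^2V_t\le\frac{2(1+\eta)^2}{1-\eta}K^2L. \label{level}
\end{equation}

\section{Theoretical Analysis of Performance}

Let $x_{-k}$ be $x$ with its $k$ largest entries removed. For $\lambda>0$, the effective number of atoms at level $\lambda$ is
\[
n(\lambda)=\sum_{j=1}^N\min\left(1,\frac{|x_j|^2}{\lambda^2}\right)+\frac{\sigma^2+\nu_0^2}{\lambda^2}.
\]

\begin{theorem}\label{main}
There is an absolute constant $\eta_0\in(0,1/40]$ with the following property. Assume \eqref{model} and \eqref{bos}, and let $0<\eta\le\eta_0$. Suppose that for some integer $1\le k\le m/(K^2L)$ one of these conditions holds:
\begin{itemize}
\item[(A)] $x$ is $k$-sparse, $\E|e|^4\le(3m/L)\sigma^4$ and $\nu_0=0$;
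\item[(B)] $\nu_0^2\ge2(\sigma^2+\|x_{-k}\|^2)$.
\end{itemize}
Then, with probability at least $1-\delta$, SOP stops and its output has the following properties.
\begin{enumerate}
\item $\Omega\subseteq\supp x$ and $|\Omega|\le m/(\eta^3K^2L)$.
\item $\Omega\supseteq\{j:|x_j|\ge\lambda\}$ for every $\lambda>0$ such that
\begin{equation}
m\ge(2+40\eta)K^2L\,n(\lambda). \label{budget}
\end{equation}
\item $\|z-x_\Omega\|^2\le9\eta^2(\sigma^2+\nu_0^2+\|x_{\Omega^c}\|^2)$.
\end{enumerate}
\end{theorem}

Since $K\ge1$, we have $m\ge L$, so (A) covers Gaussian noise of any variance. Under (A) the algorithm receives no information about the signal or the noise.

Below, $C$ and $c$ denote positive absolute constants, and $\eta_0$ is small in terms of them. Put
\[
s_0=\min\left(N,\left\lfloor\frac{\eta^4m_0}{K^2q}\right\rfloor\right),
\]
and let $S$ index $s_0$ largest entries of $x$. This set is deterministic. Since $q\le\eta^{-6}\ell\le\eta^8L$,
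\begin{equation}
\frac{m}{\eta^3K^2L}\le\frac{\eta^4m_0}{K^2q}. \label{room}
\end{equation}
The true residual energy of a vector $z$ is
\[
R(z)^2=\E|y-a^Tz|^2=\|x-z\|^2+\sigma^2 ,
\]
where $y=a^Tx+e$. We abbreviate $R_\Omega=R(x_\Omega)$.

\subsection{Estimation of the Residual Energy}

\begin{proposition}\label{block}
With probability at least $1-\delta/2$ over the fitting block, every $z$ supported on $S$ satisfies
\begin{gather}
\|\Phi_S^*r(z)-(x_S-z)\|\le C\eta^2R(z), \label{grad}\\
R(z)^2\le d(z)\le(1+2\eta)R(z)^2+\nu_0^2. \label{energy}
\end{gather}
\end{proposition}

\begin{IEEEproof}
Let $\xi=y-a^Tx_S$ and $\nu^2=\E|\xi|^2=\sigma^2+\|x_{S^c}\|^2$. Then $\E\,\bar a_j\xi=0$ for $j\in S$. Assume $\nu>0$. If $\nu=0$, the same argument applies with all terms involving $\xi$ omitted.

Put $\tau^2=2m_0\nu^2/q$ and $O=\{i\le m_0:|\xi_i|>\tau\}$. The mean of $|O|$ is at most $q/2$. By Chernoff's bound, $|O|\le q$ except with probability $e^{-q/6}\le\delta/8$.

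Consider the random vector $v=(a_S,\ \xi\one\{|\xi|\le\tau\}/\nu)$. It satisfies
\[
\|v\|^2\le K^2s_0+2m_0/q\le3m_0/q .
\]
The matrix $\E\,\bar vv^T$ has the identity as its leading block and a last diagonal entry at most $1$. Its off-diagonal block has norm at most
\[
\frac{K\sqrt{s_0}}{\nu}\,\E|\xi|\one\{|\xi|>\tau\}\le\frac{K\sqrt{s_0}\,\nu}{\tau}\le\eta^2 .
\]
In particular $\|\E\,\bar vv^T\|\le2$.

We use the matrix Bernstein inequality \cite{tropp}. If $X_i$ are independent centered Hermitian $p\times p$ matrices with $\|X_i\|\le B$ and $\|\sum\E X_i^2\|\le W$, then
\[
\Pr\left(\Big\|\sum X_i\Big\|\ge\theta\right)\le2p\exp\left(-\frac{\theta^2}{2W+2B\theta/3}\right).
\]
Take $X_i=(\bar v_iv_i^T-\E\,\bar vv^T)/m_0$, $B=3/q$, $W=6/q$ and $\theta=\eta^2$. The failure probability is at most $2m\,e^{-\ell/(14\eta)}\le\delta/8$. Let $\xi'$ be the vector with entries $\xi_i\one\{i\notin O\}/\sqrt{m_0}$. Outside the failure event,
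\begin{equation}
\begin{gathered}
\|\Phi_S^*\Phi_S-I\|\le\eta^2,\qquad\|\Phi_S^*\xi'\|\le2\eta^2\nu,\\
\|\xi'\|^2\le(1+\eta^2)\nu^2 .
\end{gathered}\label{gram}
\end{equation}
Also, deterministically, any $2q$ rows of $\Phi_S$ form a matrix of norm at most
\begin{equation}
\sqrt{2qK^2s_0/m_0}\le2\eta^2. \label{rows}
\end{equation}

Fix $z$ supported on $S$. Write $h=x_S-z$ and $R^2=R(z)^2=\|h\|^2+\nu^2$, and put $r'=\Phi_Sh+\xi'$. By \eqref{gram},
\[
\|r'\|^2\le(1+C\eta^2)R^2,\qquad\|\Phi_S^*r'-h\|\le C\eta^2R .
\]
The vector $y^\circ-\Phi z$ equals $r'$ outside $O$. Deleting its $q$ largest entries leaves no more energy than deleting $O$, so $\|r(z)\|\le\|r'\|$. This gives the upper bound in \eqref{energy}.

Let $E$ be the union of $O$ and the deleted rows, so $|E|\le2q$. The difference $r(z)-r'$ is supported on $E$ and has norm at most $2\|r'\|$. Hence \eqref{rows} gives \eqref{grad}.

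For the lower bound, expand the square and use \eqref{gram} and \eqref{rows}:
\begin{equation}
\|r(z)\|^2\ge\|r'_{E^c}\|^2\ge\|h\|^2+\|\xi'_{E^c}\|^2-C\eta^2R^2. \label{low}
\end{equation}
By \eqref{room}, $\|x_{S^c}\|\le\|x_{-k}\|$. Under (B) we therefore have $\nu_0^2\ge2\nu^2$, and \eqref{low} gives $d(z)\ge R^2$.

Under (A) we have $\xi=e$ and $\nu=\sigma$. Put $\kappa=3m/L$ and $Y_i=\min(|e_i|^2/\sigma^2,\kappa/\eta^2)$. Then $\E Y_i\ge1-\eta^2$ and $\E Y_i^2\le\kappa$. Moreover $\kappa/m_0\le3\eta^{13}/\ell$. The lower tail bound for sums of nonnegative variables shows that the average of $Y_1,\dots,Y_{m_0}$ is at least $1-2\eta^2$, except with probability
\[
\exp\left(-m_0\eta^4/(2\kappa)\right)\le\delta/8 .
\]
Replacing any $2q$ of the $Y_i$ by zero lowers this average by at most $2q\kappa/(\eta^2m_0)\le\eta^2$. Thus $\|\xi'_{E^c}\|^2\ge(1-3\eta^2)\nu^2$, and \eqref{low} again gives $d(z)\ge R^2$.
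\end{IEEEproof}

From now on we condition on a fitting block for which \eqref{grad} and \eqref{energy} hold. The other samples are independent of it.

\begin{proposition}\label{fit}
If $\Omega\subseteq S$, then step 2 terminates, and at its end
\begin{equation}
\begin{gathered}
R(z)^2\le d_t\le(1+3\eta)(R_\Omega^2+\nu_0^2),\\
\|z-x_\Omega\|\le2\eta\sqrt{d_t}.
\end{gathered}\label{fitbound}
\end{equation}
Every update in step 2 except the last divides $d(z)$ by at least $4$.
\end{proposition}

\begin{IEEEproof}
The vector $z$ is always supported on $\Omega$. If an update takes $z$ to $z^+$, then \eqref{grad} and \eqref{energy} give $\|x_\Omega-z^+\|\le C\eta^2\sqrt{d(z)}$. If the loop continues at $z^+$, then
\[
\eta\sqrt{d(z^+)}<C\eta^2\sqrt{d(z)}+C\eta^2\sqrt{d(z^+)},
\]
so $d(z^+)\le d(z)/4$. Since $d(z)\ge\max(R_\Omega^2,\nu_0^2)$, the loop ends unless $R_\Omega=\nu_0=0$. In that case least squares returns $x$ and the loop is not entered.

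On exit, \eqref{grad} gives $\|z-x_\Omega\|\le2\eta\sqrt{d_t}$. Therefore $R(z)^2\le R_\Omega^2+4\eta^2d_t$. Substituting this into \eqref{energy} completes the proof.
\end{IEEEproof}

\subsection{Correctness of the Support}

Call a stage \emph{regular} if $\Omega\subseteq S$ at its beginning.

\begin{proposition}\label{select}
With conditional probability at least $1-\delta/2$, the following hold in step 6 of every regular stage $t$.
\begin{enumerate}
\item Every newly selected $j$ has $|x_j|>\eta\lambda_t$.
\item Every $j\in S\setminus\Omega$ with $|x_j|\ge(1+3\eta)\lambda_t$ is selected.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Delyon's inequality \cite{delyon} states that
\[
e^{X-X^2/6}\le1+X+X^2/3\qquad(X\in\mathbb R).
\]
Indeed, the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $X^3/(9+9X+3X^2)$. For real $X$ with $|X|\le|\zeta|$, define
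\[
f=(X-|\zeta|^2/6)\,\one\{|\zeta|\le6\}.
\]
Checking the cases $|\zeta|\le6$ and $|\zeta|>6$ separately gives
\begin{equation}
\begin{gathered}
e^f\le1+X+|\zeta|^2/3,\qquad f\ge X-|\zeta|^2/6,\\
|f|\le\min(12,2|\zeta|).
\end{gathered}\label{three}
\end{equation}

Let $\E_i$ denote expectation given the samples before the $i$th. Those samples determine whether sample $i$ is read, its stage $t$, the vector $z$, and the numbers $d_t$ and $V_t$.

Suppose that a window in step 6 begins with sample $i_0$, in stage $t_0$. Whatever its last stage $t$ is,
\[
(1-\eta)V_{t_0}\le U_t<V_{t_0}/\eta .
\]
Hence $\lambda_t$ belongs to a list of at most $\eta^{-2}$ values, and this list is determined before sample $i_0$ is read.

Fix $i_0$, a position in this list with value $\lambda$, a coordinate $j$ and a complex number $\omega$ of modulus one. Consider the samples $i\ge i_0$ that are read in regular stages while $j\notin\Omega$. For such a sample, read in stage $t$, put
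\[
\zeta_i=\frac{\lambda w_i}{K},\quad
X_i=\re\frac{\omega\bar a_{ij}\zeta_i}{K},\quad
g_i=\frac{\lambda^2}{K^2d_t},
\]
and define $f_i$ as above. For all other samples set $f_i=g_i=0$. For the samples under consideration $z_j=0$ and $R(z)^2\le d_t$, so
\begin{equation}
\E_iX_i=g_i\,\frac{\re(\omega x_j)}{\lambda},\qquad
\E_i|\zeta_i|^2\le g_i. \label{mom}
\end{equation}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\theta$ with probability at most $e^{-\theta}$. Sums below run from $i_0$ to an arbitrary later sample, and $H=\sum g_i$. For the window of stage $t$ and $\lambda=\lambda_t$ we have $H=H_t\ge2L$, and
\[
\sum f_i=\re(\omega u_j)-P,\qquad
P=\tfrac16\sum|\zeta_i|^2\one\{|\zeta_i|\le6\}.
\]

\emph{First assertion.} By \eqref{three} and \eqref{mom},
\[
\E_ie^{f_i}\le\exp\big(g_i(|x_j|/\lambda+1/3)\big).
\]
Thus, except with probability $e^{-L}$, at all times
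\begin{equation}
\sum f_i\le H(|x_j|/\lambda+1/3)+L. \label{up}
\end{equation}
Take a union bound over $j$, $i_0$, the list, and the $6m$th roots of unity $\omega$. The failure probability is at most $6Nm^2\eta^{-2}e^{-L}\le\delta/4$. Since $|u_j|\le6m$, one of these roots has $\re(\omega u_j)\ge|u_j|-1$. Then \eqref{up} gives
\[
|u_j|-P\le H_t\left(|x_j|/\lambda_t+5/6+\eta\right).
\]
Comparison with step 6 shows that a selected $j$ has $|x_j|>\eta\lambda_t$.

\emph{Second assertion.} For $j\in S$, choose $\omega$ with $\omega x_j=|x_j|$. We have $e^{-v}\le1-v+v^2$ for $|v|\le1$. With \eqref{three} and \eqref{mom}, this gives
\[
\E_ie^{-\eta^2f_i}\le\exp\big(-\eta^2g_i(|x_j|/\lambda-1/6-4\eta^2)\big).
\]
Thus, except with probability $e^{-\ell/\eta}$, at all times
\[
\sum f_i\ge H(|x_j|/\lambda-1/6-4\eta^2)-\eta^{-3}\ell .
\]
This time the union bound involves only $|S|\le m$ coordinates, and it costs at most $m^2\eta^{-2}e^{-\ell/\eta}\le\delta/4$. Since $\eta^{-3}\ell\le\eta^2H_t$,
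\[
|u_j|-P\ge H_t\left(|x_j|/\lambda_t-1/6-5\eta^2\right).
\]
If $|x_j|\ge(1+3\eta)\lambda_t$, the right side exceeds $(5/6+2\eta)H_t$.
\end{IEEEproof}

The rest of the proof is deterministic, on the event of Proposition \ref{select}.

\begin{proposition}\label{regular}
Every stage is regular. Throughout the algorithm, $\Omega\subseteq\supp x$ and $|\Omega|\le m/(\eta^3K^2L)$.
\end{proposition}

\begin{IEEEproof}
The first stage is regular. Suppose that stages $1,\dots,t$ are regular and have been completed. By step 3,
\[
d_tV_t=d_tV_{t-1}+b_t\le2b_t/\eta .
\]
At the beginning of stage $t$ we have $\|x_{\Omega^c}\|^2\le d_t$. By \eqref{level}, the number of coordinates outside $\Omega$ with modulus above $\eta\lambda_t$ is then at most
\[
\frac{d_t}{\eta^2\lambda_t^2}\le\frac{d_tV_t}{2\eta^2K^2L}\le\frac{b_t}{\eta^3K^2L}.
\]
All atoms selected in stage $t$ are among these coordinates, so they lie in $\supp x$. Summing over the stages bounds $|\Omega|$.

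Let $j$ be selected in stage $t$. Every $j'$ with $|x_{j'}|\ge|x_j|$ was either selected earlier or has just been counted. Hence there are at most
\[
\frac{b_1+\dots+b_t}{\eta^3K^2L}\le\frac{m}{\eta^3K^2L}
\]
such $j'$. By \eqref{room} their number is at most $s_0$, so $j\in S$. Thus stage $t+1$ is regular.
\end{IEEEproof}

\subsection{Counting the Samples}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Every completed stage reads a sample. Propositions \ref{fit} and \ref{regular} therefore show that SOP stops, and they give assertions 1 and 3.

Let $\lambda$ satisfy \eqref{budget}, and suppose that $J=\{j:|x_j|\ge\lambda\}$ is not empty. Then $1\le|J|\le n(\lambda)\le m/(K^2L)$, so $J\subseteq S$ by \eqref{room}. Put
\[
\Gamma=2(1+10\eta)K^2L .
\]
By \eqref{level} and Proposition \ref{select}, an atom $j\in S$ lies in $\Omega$ after any completed stage with $|x_j|^2V_t\ge\Gamma$.

Define $v_0=\Gamma/\lambda^2$, $v_j=\Gamma/\max(|x_j|,\lambda)^2$ and
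\[
D(v)=(\sigma^2+\nu_0^2)\one\{v<v_0\}+\sum_{j=1}^N|x_j|^2\one\{v<v_j\}.
\]
This function is nonincreasing, has at most $|J|+1$ jumps, and satisfies
\begin{equation}
\int_0^\infty D(v)\,\mathrm dv=\Gamma\,n(\lambda). \label{area}
\end{equation}

Call a stage \emph{early} if $J\not\subseteq\Omega$ at its beginning. In an early stage $d_t>0$. We define $V_t=V_{t-1}+b_t/d_t$ for it even if the algorithm stops there. We have $V_{t-1}<v_j\le v_0$ for $j\in J\setminus\Omega$, and $v_j=v_0$ for $j\notin J$. So \eqref{fitbound} gives
\[
d_t\le(1+3\eta)D(V_{t-1}).
\]
Put
\[
I_t=\int_{V_{t-1}}^{V_t}D\left(\frac{v}{1+\eta}\right)\mathrm dv .
\]
If $D$ has no jump in $(V_{t-1},V_t)$, then
\[
b_t=d_t(V_t-V_{t-1})\le(1+3\eta)I_t .
\]
At most $|J|+1\le2n(\lambda)$ early stages contain a jump. For these we use $V_t\ge(1+\eta)V_{t-1}$, which gives $I_t\ge\eta V_{t-1}D(V_{t-1})$. Hence
\[
b_t\le1+\eta d_tV_{t-1}\le1+(1+3\eta)I_t .
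\]
By \eqref{area}, the early stages together request at most
\[
2n(\lambda)+(1+3\eta)(1+\eta)\Gamma n(\lambda)\le2(1+16\eta)K^2L\,n(\lambda)
\]
samples. By \eqref{budget}, this is at most $(1-2\eta)m\le m-m_0$. The algorithm therefore cannot stop in an early stage, and its output contains $J$.
\end{IEEEproof}

\section{Considerations for Implementation}

\subsection{The Least Squares Step}
Atoms are never removed, so the least squares problems in step 2 can share one Gram--Schmidt factorization, as in \cite{zlm}. The total cost of the factorization is $O(m_0|\Omega|^2)$. When $\nu_0>0$ it is not needed, and SOP uses the measurement matrix only through products with vectors.

\subsection{Running Time}
Fix $\eta$ and let $\nu_0>0$. We count arithmetic operations on the event used to prove Theorem \ref{main}. Put
\[
\Lambda=\ln\big(m\,(2+R(0)/\nu_0)\big).
\]
We have $V_1=1/d_1$, $d_1\le2(R(0)^2+\nu_0^2)$ and $V_t\le m/\nu_0^2$. Since $V_t$ grows geometrically, there are $O(\Lambda)$ stages.

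Suppose that step 2 makes $p_t$ updates in stage $t>1$. By \eqref{fitbound}, $d_t\le3d(z')$ for every $z'$ supported on $\Omega$. Proposition \ref{fit} then gives $d_t\le3\cdot4^{1-p_t}d_{t-1}$. Multiplying these inequalities and using $d_t\ge\nu_0^2$ yields $\sum_tp_t=O(\Lambda)$.

For a Fourier matrix, each product is one fast Fourier transform. The total cost is therefore
\begin{equation}
O\big((N\log N+m)\Lambda\big). \label{time}
\end{equation}

\section{Consequences and Limits}

\subsection{Sparse Signals with Arbitrary Amplitudes}

\begin{corollary}\label{sparse}
Assume \eqref{bos} with $K=1$ and $\E|e|^4\le3\sigma^4$. Let $x$ have $s\ge1$ nonzero entries, with smallest modulus $x_{\min}$, and put $n=s+\sigma^2/x_{\min}^2$. Run SOP with $\nu_0=0$.
\begin{enumerate}
\item If $\eta=\eta_0$ and $m\ge Cn\ln(Nn/\delta)$, then $\Omega=\supp x$ with probability at least $1-\delta$.
\item Fix $\varepsilon>0$, and let $N\to\infty$ with $n=N^{o(1)}$. If
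\[
m=\lceil(2+\varepsilon)\,n\ln N\rceil,
\]
$\eta=\min(\eta_0,\varepsilon/80)$ and $\delta=1/m$, then $\Omega=\supp x$ with probability tending to one.
\end{enumerate}
When $\sigma=0$, both statements also hold with the conclusion $z=x$.
\end{corollary}

\begin{IEEEproof}
We have $n(x_{\min})=n$. In the first case $L\le C\ln(Nm/\delta)$, and in the second $L=(1+o(1))\ln N$. So \eqref{budget} holds, for large $N$ in the second case. It implies (A) with $k=s$, and Theorem \ref{main} applies.
\end{IEEEproof}

The largest amplitude does not enter. Once the support is exact, least squares on all $m$ samples equals the estimator of an oracle that knows the support.

\subsection{General Signals and Sparse Fourier Transforms}

\begin{corollary}\label{sft}
Let $G$ be a finite abelian group of order $N$ with characters $\chi_j$, and let $F=\sum_jx_j\chi_j$. Suppose that $1\le k\le N$, $\delta\in(0,1/2]$ and a positive number $\mu\ge\|x_{-k}\|/\sqrt k$ are given. From the values of $F$ at
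\[
m=O(k\log(N/\delta))
\]
independent uniform points one can compute, with probability at least $1-\delta$, an $O(k)$-sparse vector $\hat x$ with
\[
\|\hat x-x\|_\infty\le\mu,\qquad\|\hat x-x\|\le C\sqrt k\,\mu .
\]
The constants do not depend on $G$. If $1/\delta$ and $\|x\|/\mu$ are at most polynomial in $N$, the running time is $O(N\log^2N)$.
\end{corollary}

\begin{IEEEproof}
Here $K=1$ and $\sigma=0$. Run SOP with $\eta=\eta_0$, failure probability $\delta/2$ and $\nu_0^2=2k\mu^2$. Then $n(\mu)\le4k$. With $\lceil Ck\ln(N/\delta)\rceil$ samples, (B) and \eqref{budget} hold for $\lambda=\mu$. Theorem \ref{main} gives $|\Omega|=O(k)$ and $\|x_{\Omega^c}\|_\infty<\mu$. It follows that $\|x_{\Omega^c}\|^2\le2k\mu^2$ and $R(z)^2\le8k\mu^2$.

Take $m'=\lceil Ck\ln(N/\delta)\rceil$ further samples, and put $\rho_i=y_i-a_i^Tz$. Set $\hat x_j=0$ for $j\notin\Omega$, and
\[
\hat x_j=z_j+\frac1{m'}\sum_i\bar a_{ij}\rho_i\one\{|\rho_i|\le16k\mu\},\qquad j\in\Omega .
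\]
The bias of each estimate is at most $R(z)^2/(16k\mu)\le\mu/2$. By the scalar Bernstein inequality, it deviates from its mean by more than $\mu/2$ with probability at most $4e^{-cm'/k}$. A union bound gives the $\ell_\infty$ estimate. Then $\|\hat x-x\|^2\le(|\Omega|+2k)\mu^2$. The running time follows from \eqref{time}.
\end{IEEEproof}

A bound on the tail is also an input in \cite{ik,nsw}. A very crude bound $\mu_0\ge\mu_*:=\|x_{-k}\|/\sqrt k$ is enough, by a comparison in the manner of Lepski \cite{lepski}. Apply Corollary \ref{sft} to the same samples with $\mu_p=2^{-p}\mu_0$ for $p=0,\dots,Q$, and call the outputs $\hat x^p$. Put $\tilde x^0=\hat x^0$. Let $\tilde x^p$ be the projection of $\hat x^p$ onto the $\ell_\infty$ ball of radius $3\mu_p$ about $\tilde x^{p-1}$.

If all runs with $\mu_p\ge\mu_*$ succeed, then $\tilde x^p=\hat x^p$ for these $p$. The later movements form a geometric series, so
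\[
\|\tilde x^Q-x\|_\infty\le8\max(\mu_*,2^{-Q}\mu_0).
\]
The other runs may be cut off at the bound \eqref{time} and replaced by zero. By a union bound, $O(k\log(N/\delta))$ samples suffice even for $Q=N$, at the price of $Q+1$ runs.

\subsection{Lower Bounds}
The following standard arguments show what cannot be improved under \eqref{bos}; compare \cite{crt,cp}. Take the Walsh system $a_j=(-1)^{\langle j,g\rangle}$, with $g$ uniform in $\mathbb F_2^{\log_2N}$.

\begin{proposition}
Fix $\gamma\in(0,1)$, and consider any decoder for the Walsh system.
\begin{enumerate}
\item Let $s$ be a power of two and let $N\to\infty$. If
\[
m\le(1-\gamma)\,s\max\big(\log_2(N/s),\ \ln s\big),
\]
then some noiseless $s$-sparse signal is recovered with probability $o(1)$.
\item Let the noise be real Gaussian with variance $\sigma^2$ and independent of $a$. If the decoder finds the support of every $1$-sparse signal of amplitude $\lambda$ with probability at least $1-\delta$, then
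\[
m\ge\frac{2\sigma^2}{\lambda^2}\big((1-\delta)\ln N-\ln2\big).
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $W$ be a subspace with $s$ elements. The maximum in the first assertion is at least $\frac12\ln N$, so it tends to infinity.

If the first term is larger, let $x$ be the indicator of a uniformly random coset of $W$. A sample vanishes unless $g\in W^\perp$, in which case it is $\pm s$. The number $B$ of nonzero samples is binomial with mean $m/s$. There are $N/s$ cosets, so the probability of success is at most $\E\min(1,2^Bs/N)=o(1)$.

If the second term is larger, give $x$ independent standard Gaussian entries on $W$. The sample value is constant on each of the $s$ cosets of $W^\perp$, and these $s$ values are independent Gaussians. By the coupon collector bound, some coset is missed with probability $1-o(1)$. Exact recovery then has conditional probability zero. In both cases, averaging gives a fixed signal.

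For the second assertion, choose the support uniformly. Each sample carries at most $\frac12\ln(1+\lambda^2/\sigma^2)\le\lambda^2/(2\sigma^2)$ nats about it. Fano's inequality gives the bound.
\end{IEEEproof}

Thus the order $s\log N$ in Corollary \ref{sparse} is optimal for this class of matrices. The constant $2$ is optimal when noise dominates. For noiseless Walsh samples and $s=N^{o(1)}$ a power of two, SOP comes within a factor arbitrarily close to $2\ln2<1.39$ of every decoder.

\section{Conclusion}
SOP recovers any fixed noiseless $s$-sparse signal from $O(s\log N)$ random Fourier samples. With high probability it selects no wrong atom, and it needs no knowledge of the sparsity and no bound on the dynamic range. For $s=N^{o(1)}$ it attains the constant $2$ observed in \cite{zlm}. Given a bound on the tail, the same theorem yields the $\ell_\infty/\ell_2$ guarantee from $O(k\log N)$ samples in every dimension.

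The powers of $\eta$ were chosen to keep the proofs short and are far too large for practical use. We have not determined the best constant when $s$ is a fixed power of $N$, or for complex Fourier samples, where it may be smaller than $2$. The results do not cover coherent dictionaries such as the space--time matrix of \cite{zlm}.

\end{document}
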